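# Sharp Hop Thresholds for the Convergence of Message Passing Networks on Relatively Sparse Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We determine how many hops a graph neural network (GNN) needs in order to converge on a relatively sparse graph sampled from a manifold. The nodes are $n$ uniform points of a smooth closed $d$-dimensional submanifold of unit volume, joined with equal weights when they lie within distance $r$. The average degree is between a large multiple of $\log n$ and $n^{o(1)}$. The nodes observe the adjacency and the exact values of one smooth scalar signal. Let $\theta_k=(2k-2)/(d+2k-2)$. For $d\ge3$ and $\theta_k<\theta<\theta_{k+1}$, we prove that a continuous intrinsic operator is a limit of networks with $r^{-\theta}$ hops if and only if it is a differential operator of order at most $k$, possibly nonlinear. Necessity holds for every message passing architecture. Sufficiency uses random node features and unrestricted computation at the nodes. Up to factors $n^{o(1)}$, the threshold for the Laplace-Beltrami operator is $n^{2/(d(d+2))}$ hops, and this also holds on surfaces.

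***Index Terms*—** Graph neural networks, manifold filters, relatively sparse graphs, locality, lower bounds

## I. INTRODUCTION

Signals on point clouds, sensor fields and robot teams are often processed over a proximity graph. GNNs suit these problems because they are local: a node obtains its output from a limited number of exchanges with its neighbors. If the graph is sparse, each exchange is cheap. If the network converges to an operator on an underlying manifold, its outputs are consistent across samples.

Wang, Ruiz and Ribeiro [1] study this convergence on relatively sparse graphs, which have equal edge weights and logarithmic degree. Their convergence theorems concern filters built from the heat semigroup, whose range is unlimited. The filters that are implemented have finitely many taps. For these the natural tool is the pointwise bound on the graph Laplacian in [1, Proposition 1], but that bound does not tend to zero at logarithmic degree. This leaves open whether a network can be sparse, local and convergent at once, and whether nonlinearities help it to be so.

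In this paper we answer the question for scalar signals in dimension $d\ge3$, with degree between $C\log n$ and $n^{o(1)}$. As the number of hops grows, the class of attainable intrinsic limits increases in steps. Operators of order $k$ become attainable when the receptive field reaches the radius
$$n^{-1/(d+2k-2)+o(1)}.$$
No choice of width, weights or nonlinearity lowers this exponent. In particular, a network with a bounded number of hops can converge only to a function of $f$ and $|\nabla f|$.

The lower bound (Theorem 1) compares two nearby geometries. Passing from one to the other changes many edges, and the signal has no noise that could hide the change. We show that the effects of these edges on the law of the graph cancel to square-root order. The upper bound (Theorem 2) faces a different obstacle: it needs polynomial accuracy, while a single neighborhood has only logarithmically many points. We split the sample into $O(\log n)$ layers of constant density and use one layer in each step of an iterative solver. The solver yields almost unbiased observations of a smooth coordinate chart.

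Graph Laplacians are pointwise consistent when $nr^{d+2}/\log n\to\infty$ [2], [3], which forces polynomial degree. At much smaller degree, their spectra converge on Euclidean Poisson clouds [4], and graph distances recover a manifold in the Gromov-Hausdorff sense [5]. Distances can also be reconstructed in denser noisy models [6]. These results use the whole graph and do not give derivatives of the metric. Ricci curvature has been recovered from mesoscopic neighborhoods at polynomial degree [7]. Depth lower bounds for GNNs are known for combinatorial problems on worst-case graphs [8]. To our knowledge, neither a lower bound for all local algorithms in the present model nor a matching estimator at logarithmic degree was known.

Several ingredients are borrowed. Moving points without violating hard constraints is in the spirit of Richthammer's Mermin-Wagner argument [9]. The solver combines fresh samples at every iteration, as in the golfing scheme [10], with two-grid correction [11] and Meyers' perturbation argument [12]. Derivatives are extracted by local polynomial regression [13].

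Section II defines the networks and operators, and Section III the graphs. Section IV states the results, Section V gives examples, and Section VI concludes. The main proofs are in the Appendix.

## II. PRELIMINARIES

### A. Graph Signal Processing and Graph Neural Networks

A graph filter with $K$ taps is a polynomial of degree $K-1$ in the adjacency or Laplacian matrix. A GNN alternates banks of such filters with pointwise nonlinearities. We work with a larger class.

**Definition 1** ($H$-hop network) Give the nodes independent uniform labels in $[0,1]$. An $H$-hop network is a measurable rule that computes the output at a node from the rooted subgraph induced within $H$ hops of it, together with the signal values and labels on that subgraph.

A GNN with $L$ layers and $K$ taps is an $LK$-hop network. Conversely, message passing with random node features and unrestricted messages and updates realizes every $H$-hop network in $H+1$ rounds, since each node can collect its neighborhood [8].

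### B. Manifold Signals and Intrinsic Operators

Throughout, $\mathcal M$ is a smooth closed connected submanifold of a Euclidean space of any dimension. It has dimension $d\ge2$, induced metric $g$ and volume one. Signals $f:\mathcal M\to\mathbb R$ are smooth, and $\mathcal L$ is the Laplace-Beltrami (LB) operator.

**Definition 2** (Intrinsic operator) An intrinsic operator is a real function $\Psi(\mathcal M,f,x)$, $x\in\mathcal M$, that is invariant under Riemannian isometries and jointly continuous in $(g,f,x)$, with the $C^\infty$ topology on $g$ and $f$.

**Definition 3** (Order) For $k\ge1$, the jet $J_k(\mathcal M,f,x)$ consists of the Taylor polynomials of $f$ of degree $k$ and of $g$ of degree $k-1$ in normal coordinates at $x$, modulo the orthogonal group. An operator has order at most $k$ if it is a continuous function of $J_k$.

Operators of order one are the continuous functions of $f$ and $|\nabla f|$. The operator $\mathcal L^mf$ has order $2m$, and scalar curvature has order three.

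## III. SPARSE GRAPH CONSTRUCTION FROM MANIFOLDS

Draw $x_1,\dots,x_n$ independently and uniformly from $\mathcal M$. Join two nodes when their Euclidean distance is at most $r=r_n$, and give node $i$ the value $f(x_i)$. This is the construction of [1] with $\epsilon=r^2$. The common edge weight carries no information and is omitted. The average degree is of order $D=nr^d$.

**Assumption 1** (Sparsity) $1\le D\le n^{o(1)}$.

Thus $r=n^{-1/d+o(1)}$. The relatively sparse regime is $D\asymp\log n$.

**Definition 4** (Convergence) A sequence of networks $\Phi_n$ converges to $\Psi$ if, for every $(\mathcal M,f)$, its output at $x_1$ minus $\Psi(\mathcal M,f,x_1)$ tends to zero in probability. The networks may depend on $n,r,d$, but not on $(\mathcal M,f)$.

Convergence in probability in the empirical $L^2$ norm of [1] implies convergence in this sense.

## IV. CONVERGENCE OF LOCAL NETWORKS ON SPARSE GRAPHS

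The critical exponents are
$$\theta_k=\frac{2k-2}{d+2k-2},\qquad 0=\theta_1<\theta_2<\cdots<1. \tag{1}$$

### A. Necessary Number of Hops

Near a point, $\mathcal M$ is the graph of a map $F$ over its tangent plane. The *extrinsic $k$-jet* consists of the point, the tangent plane, and the Taylor polynomials of $F$ of degree $k-1$ and of $f$ of degree $k$ in the coordinates of that plane.

**Proposition 1** Let $d\ge3$, let Assumption 1 hold, and let $H\ge1$ satisfy $Hr\to0$. Suppose that $(\mathcal M_0,f_0)$ and $(\mathcal M_1,f_1)$ have the same extrinsic $k$-jet at a point $o$, with $\nabla f_0(o)\ne0$. Given $x_1=o$, the laws of the two $H$-hop neighborhoods of $x_1$, including their signal values, have total variation distance at most
$$n^{o(1)}(Hr)^kH^{d/2}+o(1). \tag{2}$$

*Proof.* See Appendix A. ∎

Counting the edges that change would give $H^d$ in (2). The square root is what makes the next theorem sharp.

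**Theorem 1** (Necessity) Let Assumption 1 hold. Suppose that networks with $O(r^{-\theta})$ hops converge to an intrinsic operator $\Psi$.

1. If $d\ge3$ and $\theta<\theta_{k+1}$, then $\Psi$ has order at most $k$.
2. If $d=2$ and $\theta<\theta_2$, then $\Psi$ is not the LB operator.

*Proof.* See Appendix B. ∎

### B. Sufficient Number of Hops

**Theorem 2** (Sufficiency) Let $d\ge2$, $k\ge1$ and $\theta>\theta_k$. There is $C_0=C_0(d,k,\theta)$ such that the following holds under Assumption 1 when $D\ge C_0\log n$. One sequence of $\lceil r^{-\theta}\rceil$-hop networks outputs an estimate that, given $x_1=o$, converges in probability to $J_k(\mathcal M,f,o)$ for every $(\mathcal M,f,o)$. Hence every operator of order at most $k$ is a limit of such networks.

*Proof.* See Appendix C. ∎

The networks are given no coordinates or distances. They use the random labels, and we do not claim that they can be taken to be cascades of polynomial filters with fixed weights.

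### C. Classification of the Limits

**Theorem 3** Let $d\ge3$, $\theta_k<\theta<\theta_{k+1}$ and $C_0\log n\le D\le n^{o(1)}$. An intrinsic operator is a limit of $\lceil r^{-\theta}\rceil$-hop networks if and only if it has order at most $k$. For any hop budget $1\le H\le n^{o(1)}$, the intrinsic limits are exactly the continuous functions of $f$ and $|\nabla f|$.

*Proof.* Theorems 1 and 2 give everything except sufficiency in the last sentence. Since $D\to\infty$, the maximum of $|f(x_j)-f(x_1)|/r$ over the neighbors of $x_1$ converges in probability to $|\nabla f(x_1)|$. This takes one hop. ∎

## V. EXAMPLES

Table I lists thresholds of the form $n^a$. No networks with $n^{a'}$ hops converge to the operator if $a'<a$. Some do if $a'>a$ and $D/\log n$ is large enough.

| Operator | Order | Exponent $a$ | Proved for |
|---|---|---|---|
| $\mathcal Lf$ | $2$ | $\frac{2}{d(d+2)}$ | $d\ge2$ |
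| Scalar curvature | $3$ | $\frac{4}{d(d+4)}$ | $d\ge3$ |
| Polynomial filter of degree $m\ge1$ in $\mathcal L$ | $2m$ | $\frac{4m-2}{d(d+4m-2)}$ | $d\ge3$ |

TABLE I: Hop thresholds under Assumption 1.

For the LB operator, the critical receptive field has radius $n^{-1/(d+2)+o(1)}$. This is the bandwidth at which the ordinary one-hop graph Laplacian becomes consistent [2]. A sparser graph can compute the same limit, but it must gather information from essentially the same distance.

## VI. CONCLUSION

For scalar signals on relatively sparse graphs with $d\ge3$, the number of hops determines the differential order of the intrinsic operators that message passing can attain. Nonlinearities cannot improve the exponents in (1). The lower bounds do not cover nodes that observe ambient coordinates, as in the experiments of [1], or edge lengths. The critical cases $\theta=\theta_k$ with $k\ge2$ and the full classification on surfaces remain open.

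## REFERENCES

[1] Z. Wang, L. Ruiz, and A. Ribeiro, "Convergence of graph neural networks on relatively sparse graphs," *Asilomar Conf. Signals, Systems, and Computers*, 2023.

[2] M. Hein, J.-Y. Audibert, and U. von Luxburg, "Graph Laplacians and their convergence on random neighborhood graphs," *J. Mach. Learn. Res.*, 2007.

[3] J. Calder and N. García Trillos, "Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs," *Appl. Comput. Harmon. Anal.*, 2022.

[4] S. Armstrong and R. Venkatraman, "Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds," arXiv preprint, 2023.

[5] K. Dubin, C. Gorski, and M. Michelen, "The geometry of the giant component of random geometric graphs," arXiv:2606.01627, 2026.

[6] H. Huang, P. Jiradilok, and E. Mossel, "Reconstructing the geometry of random geometric graphs," *COLT*, 2024.

[7] P. van der Hoorn, G. Lippner, C. Trugenberger, and D. Krioukov, "Ollivier curvature of random geometric graphs converges to Ricci curvature of their Riemannian manifolds," *Discrete Comput. Geom.*, 2023.

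[8] A. Loukas, "What graph neural networks cannot learn: depth vs width," *ICLR*, 2020.

[9] T. Richthammer, "Translation-invariance of two-dimensional Gibbsian point processes," *Comm. Math. Phys.*, 2007.

[10] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, 2011.

[11] W. Hackbusch, *Multi-Grid Methods and Applications*. Springer, 1985.

[12] N. G. Meyers, "An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations," *Ann. Scuola Norm. Sup. Pisa*, 1963.

[13] C. J. Stone, "Optimal rates of convergence for nonparametric estimators," *Ann. Statist.*, 1980.

[14] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[15] J. Nash, "The imbedding problem for Riemannian manifolds," *Ann. of Math.*, 1956.

## APPENDIX

On a region of volume $o(1)$, the points $x_2,\dots,x_n$ are within $o(1)$ in total variation of a Poisson process of intensity $n$. We therefore use Poisson samples with a root added at $o$. We also use the Mecke formula [14]: the expectation of a sum over tuples of distinct points equals the integral, against the intensity, of the expected summand with those points inserted.

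### A. Proof of Proposition 1

*1) Common coordinates.* Put $\rho=Hr$ and $\eta=\rho^k$. In tangent coordinates,
$$F_i=O(|x|^2),\qquad F_1-F_0=O(|x|^k),\qquad f_1-f_0=O(|x|^{k+1}).$$
Let the first axis point along $\nabla f_0(o)$. On $\mathcal M_i$, replace the first coordinate by $(f_i-f_i(o))/|\nabla f_i(o)|$. These two coordinate changes differ by $O(|x|^{k+1})$. Then apply to both charts the change of the last coordinate that makes the volume density of $\mathcal M_0$ equal to one. Finally, measure lengths in units of $r$.

Both signals are now the same function of the first coordinate. On the ball $\Omega$ of radius $2H+10$, the densities differ by $O(\eta)$. The two Poisson laws thus have squared Hellinger distance $O(D\eta^2H^d)$. At a cost allowed by (2), we use one process $\omega$ of constant intensity $D$ for both.

Let $q_i(x,y)$ be the squared ambient distance divided by $r^2$. For $x,y\in\Omega$ with $|x-y|\le3$, it is within $o(1)$ of $|x-y|^2$ in $C^2$. More distant pairs are never adjacent. On the close pairs, $\dot q=q_1-q_0$ satisfies
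$$|\dot q|\le C\eta. \tag{3}$$
Indeed, the tangential contributions differ by $O(\rho^k)$ and the normal ones by $O(\rho\cdot\rho^{k-1})$. Interpolate by joining $x$ and $y$ when $q_t=q_0+t\dot q\le1$.

*2) Edge changes.* Let $\Phi\in[0,1]$ be a function of the neighborhood and its signal values. Almost surely, no two edges change at the same $t$. The Mecke and coarea formulas show that $\mathbb E_1\Phi-\mathbb E_0\Phi$ equals
$$-\frac{D^2}2\int_0^1\!\!\int\!\!\int_{\Sigma_t(y)}\dot q(x,y)\,\mathbb E[\Phi^+-\Phi^-]\frac{dS(x)}{|\nabla_xq_t|}\,dy\,dt, \tag{4}$$
up to $O(D\eta)$ from edges at the root. Here $\Sigma_t(y)=\{x:q_t(x,y)=1\}$, and $\Phi^\pm$ are the values with $x,y$ inserted and their edge present or absent. Points with $|x|>2H$ contribute nothing. We discard $|x|\le3$ at cost $O(D^2\eta)$, and fix $t$.

For $x\in\Sigma_t(y)$, let $j\ge2$ be the first index maximizing $|\partial_{x_j}q_t|$, and call the maximum $a$. Near the two points where $a=0$, these $d-1$ derivatives are coordinates on $\Sigma_t(y)$, with uniform bounds. Hence
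$$\operatorname{area}\{x\in\Sigma_t(y):a\le s\}\le Cs^{d-1}. \tag{5}$$
Define the margin
$$m=\min\Big(\frac a4,\ \inf\{|s|:q_t(x+se_j,z)=1\text{ for some }z\in\omega\}\Big).$$
The infimum is below $s$ only if $\omega$ meets a shell of volume $O(s)$. With $\tau=n^{-2}$, it follows that
$$\mathbb E[m^{-1}\mathbf 1_{m\ge\tau}]\le C(a^{-1}+D\log n). \tag{6}$$
The part of (4) where $m<\tau$ is $O(D^3H^d\eta\tau)=o(1)$, and we discard it too.

*3) Spreading each change over an interval.* Move $x$ to $x'=x+se_j$, with $0<|s|<m$. This preserves its signal value, because $j\ge2$. It also preserves every adjacency except the one with $y$, which is decided by the sign of $s\,\partial_{x_j}q_t$. Therefore
$$\Phi^+-\Phi^-=-\frac{\operatorname{sgn}\partial_{x_j}q_t}{m}\int_{-m}^m\operatorname{sgn}(s)\,\Phi(\omega\cup\{x+se_j,y\})\,ds.$$
Substitute this in (4), using $dS\,ds/|\nabla_xq_t|=dx'/a$. By the Mecke formula, the retained integrand at time $t$ is $\mathbb E[\Phi Z]$, where
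$$Z=\sum_{x'\ne y\in\omega}W(x',y,\omega\setminus\{x',y\}),\qquad W=\sum\frac{\dot q\,\operatorname{sgn}(s\,\partial_{x_j}q_t)}{2am}.$$
The last sum runs over the representations $x'=x+se_j$ with $x$ retained and $|s|<m$. It has at most $2d$ terms, since $\Sigma_t(y)$ is strictly convex. Oddness in $s$ gives $\int W\,dx'=0$. By (6),
$$\int\mathbb EW^2dx'\le C\int\frac{\dot q^2}a\,\mathbb E[m^{-1}\mathbf 1_{m\ge\tau}]\,dS\le CD\log n\int_{a\ge\tau}\frac{\dot q^2}{a^2}\,dS. \tag{7}$$
For $d\ge3$, (3) and (5) bound the last integral by $C\eta^2\log n$.

*4) Cancellation.* Split $Z$ according to the unit cube containing $y$. Each of the $O(H^d)$ parts has mean zero and depends only on the points within bounded distance of its cube. There are at most $D\log^2n$ such points, except on an event of superpolynomially small probability. That event is negligible because $|W|\le C\tau^{-2}$.

Cauchy-Schwarz, the Mecke formula and (7) now bound the second moment of each part by $n^{o(1)}\eta^2$. Distant parts are independent, so $\mathbb EZ^2\le n^{o(1)}\eta^2H^d$. Integrating over $t$ proves (2). ∎

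### B. Proof of Theorem 1

*1) Extrinsic jets determine the limit.* Let $d\ge3$ and $\theta<\theta_{k+1}$, so that (2) tends to zero. Take two triples as in Proposition 1. Definition 4 concerns a random root, so we randomize them.

Include each triple in a smooth family $(\mathcal M_i^\lambda,f_i^\lambda)$ for which $\lambda$ locally parametrizes the extrinsic jet at the base point. Rigid motions and cut-off polynomial perturbations provide such a family, with the volume restored away from the base point. Then $\lambda$ also parametrizes the jet at each nearby point.

Draw one jet near the common jet, and a root near each base point, independently and with smooth densities. Choose each $\lambda_i$ to produce that jet at its root. Each pair of parameter and root has a bounded density. By Definition 4 and dominated convergence, both errors tend to zero in probability.

Conditionally on these draws, Proposition 1 says that the two output laws merge in total variation. The two values of $\Psi$ therefore agree almost surely. Shrinking the neighborhoods and using continuity, we find that $\Psi$ agrees on the original triples.

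*2) From extrinsic to intrinsic jets.* Suppose that two triples have the same $J_k$. We construct isometric embeddings of them with the same extrinsic $k$-jet. For $k\le2$, a rigid motion suffices, since tangent and normal coordinates agree to second order.

For $k\ge3$, identify normal coordinates so that $h=g_1-g_0=O(|x|^k)$ and $f_1-f_0=O(|x|^{k+1})$. Embed both manifolds smoothly in a space with coordinates $(x,s,t,z)$, where $s$ is a symmetric matrix. Arrange that near a small closed coordinate ball $V$,
$$e_0(x)=(x,-h/2,-\psi,0),\qquad e_1(x)=(x,h/2,\psi,0).$$
The $t$ coordinate is chosen to vanish on $V$, to be negative on the rest of $\mathcal M_0$, and to be positive on the rest of $\mathcal M_1$. The coordinates $z$ serve to make the extensions embeddings. The tensor
$$\tfrac12(g_0+g_1)+s(dx,dx)-\tfrac14|dh|^2-d\psi^2+|ds|^2+dt^2+|dz|^2$$
is positive definite near $e_0(V)\cup e_1(V)$ and pulls back to $g_i$ under $e_i$. Elsewhere the two images are disjoint. A partition of unity therefore extends it to an ambient metric for which both $e_i$ are isometric.

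Every smooth Riemannian manifold embeds smoothly and isometrically in a Euclidean space [15]. Compose $e_0,e_1$ with such an embedding of the ambient metric. The two resulting maps differ by a term of order $k$ normal to the tangent plane at the base point, plus $O(|x|^{k+1})$. Their extrinsic $k$-jets thus agree.

By Step 1, $\Psi$ depends only on $J_k$ when $\nabla f\neq0$. Adding a small cut-off linear function to both signals removes this restriction. The dependence on $J_k$ is continuous because nearby jets are realized by nearby metrics and signals. This proves part 1.

*3) Surfaces.* Use the local metrics $dx_1^2+dx_2^2$ and $dx_1^2+(1+x_1)dx_2^2$, each completed to a closed surface of unit area. In both charts take $f=x_1+c$. The values of $\mathcal Lf$ are $0$ and $-1/(2+2x_1)$.

Draw the two roots near the origin and a common signal value at the roots, independently and with smooth densities. These determine the two constants $c$. After centering at the roots and rescaling the second coordinate, Appendix A applies with $k=1$.

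The metrics are diagonal and have the same $dx_1^2$ term, so (3) improves to $|\dot q|\le C\eta(a+1/H)$. Discarding $a<1/H$ in (4) costs $O(D^2\eta)$. On the remainder, the last integral in (7) is $O(\eta^2)$. Thus (2) holds with $k=1$. If $\theta<\theta_2$, Step 1 would force the two values of $\mathcal Lf$ to agree. This proves part 2. ∎

### C. Proof of Theorem 2

Fix $\theta_k<\theta'<\min(\theta,1)$, and put $\ell=r^{-\theta'}$ and $\rho=\ell r$. For some $c_0\in(0,1/2)$,
$$\ell^{-d/2+c_0}\rho^{1-k}\to0. \tag{8}$$
We use a large integer $m$, then a large exponent $p$, then a small $\gamma>0$ and a large $\delta\ge1$. The first two are fixed in Step 5. All depend only on $d,k,\theta$, and $C_0$ is chosen last.

*1) Layers and operators.* The procedure will read $O(\ell\log^2n)$ hops. We may therefore replace $\mathcal M$ by the graph over $\mathbb R^d$ of a compactly supported smooth map of slope at most $\gamma$, with $o=0$. Measure lengths in units of $r$. Let $\kappa(x,y)$ indicate that the ambient distance is at most one. Let $\nu$ be the volume measure divided by the volume $\alpha_d$ of the unit ball.

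Using the labels, split the sample into independent Poisson layers. The *anchors* $\mathcal X$ have intensity $\alpha_dD\nu/2$. There are also $O(\log n)$ *thin layers* of intensity $\delta\nu$, which fit when $C_0$ is large. Normalize each empirical measure to have mean $\nu$. For a thin layer $\hat\nu$ and a function $\varphi$ supported on adjacent pairs, the Mecke formula gives
$$\operatorname{Var}\iint_{x\ne y}\varphi\,d\hat\nu\,d\hat\nu\le\frac C\delta\iint\varphi^2d\nu\,d\nu, \tag{9}$$
and likewise for single integrals.

Tile space by cubes of diameter $\gamma$. By Chernoff's inequality, with probability tending to one, every cube within reach has anchor mass $(1+O(\gamma))$ times its $\nu$-mass. Modify the anchors out of reach so that this holds everywhere. From now on we condition on $\mathcal X$. Define
$$Au(x)=\int\kappa(x,y)(u(x)-u(y))\,d\nu(y)+\ell^{-2}u(x),\qquad G=\ell^{-2}A^{-1}.$$
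The symmetric form of $A$ is
$$a(u,v)=\tfrac12\iint\kappa\,(u(x)-u(y))(v(x)-v(y))\,d\nu\,d\nu+\ell^{-2}\!\int uv\,d\nu.$$
Define $A_{\mathcal X}$ and $a_{\mathcal X}$ in the same way from the anchor measure. For a function $c$ on the anchors, let $Pc(x)$ be its mean over the anchors adjacent to $x$. For a signed measure $\lambda$, put
$$T\lambda=\int\kappa(\cdot,y)\,d\lambda(y)+Pc,\quad\text{where }a_{\mathcal X}(c,c')=\lambda(Pc')\text{ for all }c'.$$
The kernel of $T$ is symmetric, and its values at nodes are determined by adjacency. A function $u$ is identified with the measure $u\nu$ when $T$ acts on it. Set $R=I-(I+T)A$.

*2) The preconditioner.* Let $B_z$ be the ball of radius $10d$ about $z\in\mathbb Z^d$. Define
$$\|u\|_{X_q}^q=\sum_z\Big(\operatorname{osc}_{B_z}u+\ell^{-1}\sup_{B_z}|u|\Big)^q,$$
and let $\|\lambda\|_*$ be the norm of a signed measure as a functional on $X_2$.

**Lemma 1** For $q\in\{2,p\}$, small $\gamma$ and large $n$,
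$$\|R^j\|_{X_q\to X_q}\le C2^{-j},\qquad\|\ell^{-2}(I+T)\|_{X_q\to X_q}\le C,\qquad\|T\lambda\|_{X_2}\le C\|\lambda\|_*.$$

*Proof.* We first use the weaker norm
$$\|u\|_{Y_q}=\|u^\sharp\|_q+\ell^{-1}\|u\|_q,\qquad u^\sharp(x)=\int_{|z-x|\le10}|u(x)-u(z)|\,dz.$$
We have $\|u\|_{Y_q}\le C\|u\|_q$, and $|u(x)-u(y)|\le C(u^\sharp(x)+u^\sharp(y))$ for $|x-y|\le5$.

In flat space, $A$ becomes $A_0=(1+\ell^{-2})I-S_0$, where $S_0$ averages over the unit ball. Its inverse maps $Y_{q'}^*$ to $Y_q$ uniformly in $\ell$, where $q'$ is the conjugate exponent. To see this, note that a functional of norm one lies in $L^q$. By Hahn-Banach, it also has the form $\operatorname{div}V+\ell^{-1}V_0$ with $V,V_0$ bounded in $L^q$. Split frequencies smoothly near zero. On high frequencies, $1/\widehat A_0$ is the transform of a measure of bounded mass, by Wiener's lemma. On low frequencies, the symbols $\xi_i\xi_j/\widehat A_0(\xi)$, $0\le i,j\le d$, with $\xi_0=1/\ell$, satisfy Mikhlin's condition uniformly. These two bounds give the claim.

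Divide each cube into equal pieces, one per anchor, and regard anchor functions as constant on the pieces. Extend the kernels of $a_{\mathcal X}$ and $P$ accordingly. Functions with mean zero on each piece decouple, so this does not change the solution $c$ defining $T$.

All the kernels now differ from their flat versions by kernels supported in $|x-y|\le2$, with absolute row and column integrals $O(\gamma)$. Schur's test gives
$$|(a-a_0)(u,v)|+|(a_{\mathcal X}-a_0)(u,v)|\le C\gamma\|u\|_{Y_q}\|v\|_{Y_{q'}}.$$
It also shows that $A-A_0$ and $P-S_0$ have norm $O(\gamma)$ from $Y_q$ to $L^q$, and likewise for $q'$. Here we use $P1=S_01=1$. The integral operator with kernel $\kappa$ is within $O(\gamma)$ of $S_0$ on $L^q$.

Hence $a_{\mathcal X}$ is uniformly invertible, and on $Y_q$ the operator $(I+T)A$ is within $O(\gamma)$ of
$$(I+S_0)A_0+S_0^2=I+\ell^{-2}(I+S_0).$$
Thus $\|R\|_{Y_q\to Y_q}\le C\gamma$.

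Averaging operators with bounded kernels of bounded range map $Y_q$ to $X_q$. This applies to $P$ and to the average $S$ over neighbors with respect to $\nu$. With $v(x)=\int\kappa(x,y)d\nu(y)=1+O(\gamma)$,
$$u-Au=Su+(1-v)(u-Su)-\ell^{-2}u.$$
Consequently $\|Ru\|_{X_q}\le C\gamma\|u\|_{X_q}+C\|u\|_{Y_q}$. It follows that $\|R^2\|_{X_q\to X_q}\le C\gamma\le1/4$, which proves the first estimate.

The second estimate follows from the invertibility of $a_{\mathcal X}$, since $c'\mapsto\ell^{-2}\int uPc'\,d\nu$ has norm at most $C\ell^{-1}\|u\|_q$ on $Y_{q'}$. The third follows in the same way, together with
$$\sum_{\text{unit cubes }U}|\lambda|(U)^2\le C\|\lambda\|_*^2, \tag{10}$$
which is obtained by testing on the cubes separately. ∎

To make $T$ local, truncate the Chebyshev series of $A_{\mathcal X}^{-1}$ at degree $C\ell\log n$. Its $j$th term has range $j$ and $\ell^2$ operator norm $O(\ell^2e^{-cj/\ell})$, where the first $\ell^2$ denotes the space of square-summable functions. Passing to the norms above costs factors polynomial in $j$ and $n$. The tail is therefore negligible, and Lemma 1 persists. We use this version of $T$ below. Since $Gw=RGw+\ell^{-2}(I+T)w$,
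$$G=\sum_{j\ge0}R^j\ell^{-2}(I+T),$$
so $G$ is bounded on $X_2$ and $X_p$.

*3) An almost unbiased solver.* Call a random function $w$ *admissible* if, for every signed measure $\lambda$,
$$\|\mathbb Ew\|_{X_p}\le C\ell^{d/p-1},\qquad\operatorname{Var}\lambda(w)\le C\ell^{2d/p-2}\|\lambda\|_*^2. \tag{11}$$
Put
$$N(w)=\sup_x\mathbb Ew(x)^2+\ell^2\sup_{|x-y|\le1}\mathbb E(w(x)-w(y))^2.$$
Point evaluations have dual norm at most $\ell$, and these differences have dual norm at most one. Thus (11) implies $N(w)\le C\ell^{2d/p}$.

Given $w$, start from $u_0=0$. With a fresh thin layer $\hat\nu_j$ at each step, compute
$$s_j(x)=\int\kappa(x,y)(u_j(x)-u_j(y))\,d\hat\nu_j(y)+\ell^{-2}(u_j-w)(x),$$
$$u_{j+1}=u_j-s_j-T(s_j\hat\nu_j). \tag{12}$$
These functions are defined everywhere. Their values at nodes use only adjacency and the values of $w$ at nodes.

**Lemma 2** If $w$ is admissible and independent of these layers, then $u_J$ is admissible, uniformly in $J$, and $\mathbb Eu_J=(I-R^J)G\,\mathbb Ew$.

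*Proof.* The diagonal terms in $s_j\hat\nu_j$ vanish. The Mecke formula therefore gives
$$u_{j+1}=Ru_j+\ell^{-2}(I+T)w+\zeta_j,$$
where $\zeta_j$ has conditional mean zero. This proves the formula for the mean and its bound. We claim that
$$\mathbb E\lambda(\zeta_j)^2\le C\delta^{-1}\ell^{-2}\big(N(u_j)+N(w)\big)\|\lambda\|_*^2. \tag{13}$$

The noise in $s_j(x)$ has second moment at most $C\delta^{-1}\ell^{-2}N(u_j)$ and is uncorrelated beyond distance two. By (10), its contribution satisfies (13).

The other contribution comes from $\int s_j\,T\lambda\,d\hat\nu_j$. Symmetrizing the double integral makes its integrand a product of an increment of $u_j$ and an increment of $T\lambda$. The single integral has integrand $\ell^{-2}(u_j-w)T\lambda$. Now (9) and $\|T\lambda\|_{X_2}\le C\|\lambda\|_*$ give (13).

Apply (13) to $\lambda\circ R^{J-1-j}$ and sum the orthogonal martingale increments. Including the variance inherited from $w$, we obtain
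$$\operatorname{Var}\lambda(u_J)\le\ell^{-2}\Big(C'\ell^{2d/p}+C\delta^{-1}\max_{j<J}N(u_j)\Big)\|\lambda\|_*^2.$$
Here only $C'$ depends on the admissibility constant of $w$. Hence $N(u_J)\le C''\ell^{2d/p}+2C\delta^{-1}\max_{j<J}N(u_j)$. For $\delta\ge4C$, induction bounds $N(u_J)$ uniformly and proves (11). ∎

*4) Smooth coordinates.* Hop distance through anchors equals $(1+O(\gamma))|x-y|+O(1)$. Select anchors $z_1,\dots,z_d$ so that the hop distances among $z_0=o,z_1,\dots,z_d$ match the distances among $0,\ell e_1,\dots,\ell e_d$ within $C\gamma\ell$. Let $h_i(x)$ be the hop distance to $z_i$ divided by $\ell$. Fix a smooth compactly supported $\chi\ge0$ equal to one near zero, and set
$$w_i=\chi(h_0)(1+h_0^2-h_i^2)/2,\qquad1\le i\le d.$$
Given the anchors, $w$ is deterministic and admissible. In the variable $y=x/\ell$, up to an orthogonal map, $w=\chi(|y|)y+O(\gamma)$, with bounded support.

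Apply the solver $m$ times in succession, with $J=O(\log n)$ steps each, and call the result $\hat u$. Each step enlarges the support by $O(\ell\log n)$, so the total range is $O(\ell\log^2n)$ hops.

**Lemma 3** There is a function $u$ such that, in the variable $y$,
$$\|u\|_{H^m}\le C,\qquad\|\mathbb E\hat u-u\|_{L^2}\le C\ell^{-m}.$$
It is a coordinate chart on a fixed neighborhood of zero, with uniformly bounded inverse derivative.

*Proof.* Let $Z^s$ be the $L^2$ space with Fourier weight $\min(1+|\xi|,\ell)^s$. Comparison of $a$ with $a_0$ shows that $G:L^2\to Z^1$ is uniformly bounded. We prove by induction that $G:Z^s\to Z^{s+1}$ is uniformly bounded for $s<m$.

The neighbor set of a point is a smooth image of the unit ball. It depends smoothly on $r$ and on the unscaled position, and is a centered ellipsoid at $r=0$. Taylor's formula therefore gives
$$\|(\ell^2A-E)v\|_{H^s}\le C\ell^{-1}\|v\|_{H^{s+3}}.$$
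Here $E$ is a second order operator. Its coefficients are within $O(\gamma)+o(1)$ of those of $I-\Delta/(2d+4)$, and their derivatives are $o(1)$. In particular, $E^{-1}:H^s\to H^{s+2}$ is bounded.

Let $s\ge1$, and split a unit vector of $Z^s$ at frequency $\ell$. The high part has $L^2$ norm $O(\ell^{-s})$, so the case $s=0$ bounds its image in $Z^{s+1}$. For the low part $v$, write
$$Gv=E^{-1}v+G(E-\ell^2A)E^{-1}v.$$
The last argument of $G$ is $O(\ell^{-1})$ in $H^{s-1}$. By induction, its image is $O(\ell^{-1})$ in $Z^s$, and hence bounded in $Z^{s+1}$. This completes the induction.

Let $u$ be the part of $G^mw$ at frequencies below $\ell$. Both estimates follow, using Lemma 2 with $J$ a large multiple of $\log n$.

Comparison of the forms also puts $u$ within $O(\gamma)+o(1)$ in $L^2$ of
$$(I-\Delta/(2d+4))^{-m}\big(\chi(|y|)y\big).$$
The kernel of this inverse is radial and strictly decreasing. The displayed function therefore has derivative $cI$ at zero, with $c>0$. Interpolation with the $H^m$ bound gives closeness in $C^1$ for small $\gamma$, which proves the last assertion. ∎

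*5) Regression in the chart.* We estimate derivatives, in the chart $u$, of the functions
$$F_*=\frac{f-f(o)}\rho,\qquad F_\beta(x)=\int\kappa(x,x')\big(\ell(u(x')-u(x))\big)^\beta d\nu(x'),\quad|\beta|\le d+1.$$
Any prescribed number of their derivatives is bounded when $m$ is large. We need derivatives up to order $s=k+d(d+1)$.

Put $b=\ell^{-c_1}$ with $c_1=c_0/(2s+2+d)$. Choose $Q$ so that $b^{Q+1-s}\le\ell^{-d}$. Then take $m$ large in terms of $Q,s,d$. Below, $\lesssim$ hides a constant times $\ell^{C/p}$, with $C$ independent of $p$. Finally take $p$ so large that these powers are at most $\ell^{c_1/4}$.

Let $U$ be the set within $b\ell$ anchor hops of $o$. Summing increments along paths gives $\|\hat u(x)-\hat u(o)\|_{L^2(\mathbb P)}\lesssim b$ on $U$. By (11), the average of $\hat u$ over $U$ has standard deviation $\lesssim(b\ell)^{-d/2}\le b$. With Lemma 3, this gives
$$\|\hat u(x)-u(0)\|_{L^2(\mathbb P)}\lesssim b\qquad(x\in U).$$
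Use one copy of $\hat u$ to define $\xi=\hat u(o)$, and condition on it. With probability tending to one, $|\xi-u(0)|\lesssim b$.

Consider the integrals
$$(b\ell)^{-d}\int_U\Big(\frac{u-\xi}b\Big)^\alpha F\,d\nu,\qquad|\alpha|\le2Q,\quad F\in\{1,F_*,F_\beta\}. \tag{14}$$
After expanding $F_\beta$, the dependence on $u$ is a product of boundedly many components of $(u(x)-\xi)/b$ and $\ell(u(x')-u(x))$. Replace $u$ in each factor by a separate independent copy of $\hat u$. Then replace the integrals by sums over distinct points of one further thin layer. This is computable from the data and uses $O(\log n)$ layers in total.

There are three errors.

- By independence, the mean is (14) with $\mathbb E\hat u$ in place of $u$. Lemma 3 makes the bias $O(\ell^{-d})$ for large $m$.
- Each factor has second moment $\lesssim1$, and by independence so does their product. By (9), the final sum adds variance $\lesssim(b\ell)^{-d}$.
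- With all copies but one fixed, the integral is affine in the remaining copy. Cauchy-Schwarz shows that its linear part $\lambda$ satisfies $\mathbb E\|\lambda\|_*^2\lesssim\ell^2b^{-2}(b\ell)^{-d}$. By (11) and the Efron-Stein inequality, the copies add variance $\lesssim b^{-2}(b\ell)^{-d}$.

The integrals (14) form the normal equations for fitting $F$ on $U$ by a polynomial of degree $Q$ in $(u-\xi)/b$. The image of $U$ under this map contains a ball of fixed radius at distance $\lesssim1$ from zero. The Gram matrix therefore has inverse $\lesssim1$. The Taylor remainder is $\lesssim b^{Q+1}$.

Solving the estimated equations thus gives, with probability tending to one, all derivatives of $F_*$ and $F_\beta$ at $\xi$ up to order $s$. Their errors are
$$\lesssim b^{-s-1}(b\ell)^{-d/2}+b^{Q+1-s},\quad\text{and hence }O(\ell^{-d/2+c_0}). \tag{15}$$

*6) Recovering the metric.* Put $M_\beta=F_\beta/F_0$. The matrix $M_{(2)}$ of second moments approximates a multiple of the inverse metric. Its bias depends on the chart and may exceed (15). We remove that dependence by iteration.

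For a metric $h$, define another metric by
$$\mathcal F(h)^{-1}(x)=(d+2)\,\ell^2\operatorname*{avg}_{x':\,\kappa(x,x')=1}\big(\log_x^hx'\big)^{\otimes2},$$
where $\log^h_x$ is the inverse exponential map and the average uses $\nu$. This definition is independent of coordinates and of constant rescalings of $h$. In the chart $u$, Taylor expansion gives
$$\mathcal F(h)^{-1}=(d+2)M_{(2)}+\ell^{-1}\mathcal Q_\ell(h,M)+O(\ell^{-d}), \tag{16}$$
also after differentiation. Here $\mathcal Q_\ell$ is linear in the moments of order at most $d+1$. Its coefficients are explicit smooth functions of the $(d+1)$-jet of $h$, with bounds uniform in $\ell$.

On bounded sets of uniformly positive metrics, each application of (16) therefore multiplies differences by $O(\ell^{-1})$, up to its remainder, and uses at most $d+1$ additional derivatives. Start from the Euclidean metric of the chart, and apply (16) $d$ times with the estimated moments. The result is the $k$-jet of $\mathcal F^d(\rho^{-2}g)$ at $\xi$, with error (15).

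Now use the original, unscaled coordinates. Whenever $h$ ranges over a bounded set of smooth, uniformly positive metrics, Taylor expansion gives $\rho^2\mathcal F(h)=g+O(r)$ in every $C^j$ norm. Consequently
$$\tilde g=\rho^2\mathcal F^d(\rho^{-2}g)\longrightarrow g\quad\text{in }C^\infty.$$

We have estimated the jets of $\rho^{-2}\tilde g$ and $F_*$ at the point $o'=u^{-1}(\xi)$, which tends to $o$. Conversion to normal coordinates is a smooth operation on these jets, so it preserves (15). Undoing the scaling multiplies metric coefficients of degree $j$ by $\rho^{-j}$ and signal coefficients of degree $j$ by $\rho^{1-j}$.

We obtain the jet $J_k$ of $(\tilde g,f)$ at $o'$ with error $O(\ell^{-d/2+c_0}\rho^{1-k})$. This error tends to zero by (8), and that jet tends to $J_k(\mathcal M,f,o)$. The procedure reads $O(\ell\log^2n)\le r^{-\theta}$ hops for large $n$, which completes the proof. ∎
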